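\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\CP}{CP}
\DeclareMathOperator{\INAL}{INAL}
\DeclareMathOperator{\orb}{orb}
\DeclareMathOperator{\NN}{NN}
\DeclareMathOperator{\KL}{KL}

\title{Bessel's inequality suffices to show that\\ gradient descent needs an initial alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Abbe, Cornacchia, H\k{a}z{\l}a and Marquis on Initial Alignment (INAL): if a Boolean target has negligible INAL with a random neuron, then the orbit of its extension has negligible cross-predictability, and noisy gradient descent cannot learn that extension in polynomial time. The technical core of the original proof is replaced by one application of Bessel's inequality in the space of weights, with the bias held fixed. The same argument improves the factor $\epsilon/(1+\epsilon)$ in the exponent to $\min(\epsilon,1)$, and extends the qualitative statement to all polynomially bounded activations that are not polynomials.
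\end{abstract}

\section{Introduction}

Why should a target be hard to learn just because a single random neuron fails to correlate with it? Responding to a conjecture of Abbe and Sandon~\cite{AS20}, Abbe, Cornacchia, H\k{a}z{\l}a and Marquis~\cite{ACHM22} gave an answer in two parts. A target with negligible initial alignment has negligible Fourier weight at each fixed degree. Once such a target is padded with unused inputs, it is almost orthogonal to a random permutation of itself, which defeats noisy gradient descent (GD) on a fully connected network. The second part is short and the first is not. This suggests a question:
\begin{quote}
Can the low-degree Fourier coefficients of the target be read off exactly from its correlation with a random neuron?
\end{quote}
They can. We first recall the arguments that this replaces.

The proof in~\cite{ACHM22} decomposes the INAL over monomials and estimates the INAL of each monomial asymptotically. The estimate conditions on the signs of the weights and expands a dimension-dependent smoothing of the activation in a Taylor series. It then computes the moments that appear, bounds the remainder in two regimes, and compares smoothings of different variances. This takes five lemmas and two auxiliary propositions. Later papers apply the result~\cite{ABC22} or prove lower bounds for other notions of alignment~\cite{AB22,ACHK25}. We know of no second published proof.

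A shorter route can be assembled from the kernel literature, since the INAL of a neuron is the quadratic form of its conjugate kernel. One expands the kernel using the Hermite series of the activation~\cite{DFS16}, diagonalizes it on the hypercube, and estimates its eigenvalues~\cite{YaS19}. The bias adds two further tasks. It makes the variance of the pre-activation $1+1/n$, so the Hermite coefficients depend on $n$ and must be compared with their limits. Also, at degrees where the limit is zero (for ReLU, all odd degrees from three on), one must extract the lower-order term that the bias contributes.

Our strategy is to fix the bias $b$ and view the correlation $\E_x[f(x)\sigma(z^Tx/\sqrt n+b)]$ as a function of the standard Gaussian vector $z$. The monomials $\prod_{i\in S}z_i$ are orthonormal, as they are on the hypercube, and the coefficient of the correlation on such a monomial is exactly
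\[
\hat f(S)\; n^{-|S|/2}\;\Sigma^{(|S|)}(b),
\]
where $\Sigma$ is the Gaussian smoothing of $\sigma$ that appears in the hypothesis of the theorem. Bessel's inequality then bounds all the Fourier coefficients at once. The proof needs no reduction to monomial targets, no series expansion of the activation, no kernel or eigenvalues, and no comparison of variances.

The tools are classical. The formula for the coefficients is a form of Gaussian integration by parts, and combining such a formula with Bessel's inequality is the idea behind Bhattacharyya's variance bounds~\cite{Bha46}. Random neurons are tested against orthogonal polynomials of their weights in~\cite{ALL19,YeS19} in order to represent polynomials. Multilinear Gaussian monomials are used in~\cite[Lemma~6.1]{PXZ26} to bound the spectrum of polynomial random features from below. Our contribution is the observation that, conditionally on the bias, this one step does the work of the whole monomial analysis of~\cite{ACHM22}. For the orbit we keep the Cauchy--Schwarz argument of~\cite{ACHM22} and prove it again in a few lines. Its interpretation as a bound by noise stability is from~\cite{ABC22}.

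\section{Definitions and Theoretical Contributions}

The setting is that of~\cite{ACHM22}, whose results we cite by their arXiv numbers. Inputs are drawn from the uniform distribution $\cU^n$ on $\{\pm1\}^n$, and $\langle f,g\rangle=\E_x[f(x)g(x)]$. A function is \emph{Boolean} if it maps $\{\pm1\}^n$ to $\{\pm1\}$. A nonnegative sequence is \emph{negligible} if it is $O(n^{-c})$ for all $c$, and \emph{noticeable} if it is $\Omega(n^{-c})$ for some $c$. Throughout, an \emph{activation} is a measurable function $\sigma:\bR\to\bR$ with $|\sigma|$ bounded by a polynomial.

\begin{definition}[Initial Alignment]
Let $w_1,\dots,w_n,b$ be independent $\cN(0,1/n)$ variables. For $f:\{\pm1\}^n\to\bR$ and an activation $\sigma$, set
\[
\INAL(f,\sigma):=\E_{w,b}\Big[\big(\E_x[f(x)\,\sigma(w^Tx+b)]\big)^2\Big].
\]
\end{definition}

\begin{definition}[Expressive activation]
With $Y\sim\cN(0,1)$, the Gaussian smoothing of an activation $\sigma$ is
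\begin{equation}\label{eq:smoothing}
\Sigma(t):=\E[\sigma(Y+t)]=\E\big[\sigma(Y)\,e^{tY-t^2/2}\big].
\end{equation}
The activation is \emph{expressive} if there is no $j\ge0$ with $\Sigma^{(j)}(0)=\Sigma^{(j+1)}(0)=0$.
\end{definition}

The second expression in~\eqref{eq:smoothing} comes from shifting the Gaussian density. By dominated convergence, it shows that $\Sigma$ is infinitely differentiable.

\begin{definition}[$N$-Extension]
For $N\ge n$, the $N$-extension of a function $f$ of $n$ variables is $\overline f(x_1,\dots,x_N):=f(x_1,\dots,x_n)$.
\end{definition}

\begin{theorem}[Main theorem of~\cite{ACHM22}, informal]\label{thm:informal}
Suppose that the Boolean functions $f_n$ have negligible INAL with some expressive activation, and let $\epsilon>0$. Then polynomially many steps of noisy GD, on a fully connected network of polynomial size with iid initialization, achieve only negligible correlation with the $n^{1+\epsilon}$-extension of $f_n$.
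\end{theorem}

\section{Formal Results}

\begin{definition}[Cross-Predictability of the orbit]
For $\pi\in S_N$, write $(\overline f\circ\pi)(x)=\overline f(x_{\pi(1)},\dots,x_{\pi(N)})$, and let $\orb(\overline f)$ be the set of all these functions. With $F,F'$ independent and uniform in $\orb(\overline f)$, set
\[
\CP(\orb(\overline f),\cU^N):=\E_{F,F'}\langle F,F'\rangle^2 .
\]
\end{definition}

Part (ii) below is the full statement of~\cite[Theorem~2]{ACHM22}. We obtain it from the inequality in part (i).

\begin{theorem}\label{thm:main}
Let $\sigma$ be an expressive activation.
\begin{itemize}
\item[(i)] For each integer $k\ge1$ there is a constant $C=C(\sigma,k)$ such that, for all $n\ge C$, all Boolean $f$ on $n$ variables, all $\alpha\in(0,1]$ and all integers $N\ge n^{1+\alpha}$,
\begin{equation}\label{eq:main}
\CP(\orb(\overline f),\cU^N)\le\big(Cn\cdot\INAL(f,\sigma)+n^{-k}\big)^{\alpha}.
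\end{equation}
\item[(ii)] Let $(f_n)$ be Boolean functions, $\epsilon>0$ and $N=n^{1+\epsilon}$, rounded either way. If $\INAL(f_n,\sigma)=O(n^{-c})$, then
\[
\CP(\orb(\overline{f_n}),\cU^N)=O\big(n^{-\frac{\epsilon}{1+\epsilon}(c-1)}\big).
\]
In particular, negligible INAL implies negligible cross-predictability.
\end{itemize}
\end{theorem}

As in~\cite{ACHM22}, the statement about learning follows by the method of~\cite{AS20}. That step is unchanged in substance. To keep the paper self-contained, Appendix~\ref{app:gd} specifies the algorithm and proves the following precise form of Theorem~\ref{thm:informal}.

\begin{corollary}\label{cor:gd}
In the setting of Theorem~\ref{thm:main}(ii), train a fully connected network with $E$ edges and iid initialization on $\overline{f_n}$, using $T$ steps of noisy GD with learning rate $\gamma$, overflow range $A$ and noise level $\tau$. Its thresholded output $\NN^{(T)}$ satisfies
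\[
\big|\E\langle\NN^{(T)},\overline{f_n}\rangle\big|
=O\bigg(\Big(1+\frac{\gamma A\sqrt{TE}}{\tau}\Big)\,n^{-\frac{\epsilon}{4(1+\epsilon)}(c-1)}\bigg).
\]
The correlation is negligible if the INAL is negligible and $\gamma,A,T,E,1/\tau$ are polynomially bounded.
\end{corollary}

\begin{remark}
For $c>1$ and $N=\lceil n^{1+\epsilon}\rceil$, choosing $\alpha=\min(\epsilon,1)$ and $k\ge c$ in~\eqref{eq:main} gives the better rate $O(n^{-\min(\epsilon,1)(c-1)})$. Expressivity is needed only for the rate: Appendix~\ref{app:nonpoly} proves the qualitative statement for every activation that is not a polynomial.
\end{remark}

\section{Proof of Main Theorem}\label{sec:proof}

For $S\subseteq[n]$, let $M_S(x)=\prod_{i\in S}x_i$ and $\hat f(S)=\langle f,M_S\rangle$. The $M_S$ form an orthonormal basis of the functions on the hypercube, so $\sum_S\hat f(S)^2=1$ for Boolean $f$~\cite[Chapter~1]{OD14}.

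\paragraph{Proof Outline of Theorem~\ref{thm:main}.}
We compare both sides of~\eqref{eq:main} with the noise stability $\sum_S\hat f(S)^2\rho^{|S|}$.
\begin{enumerate}
\item The INAL controls the low-degree terms of this sum at $\rho=1/n$ (Proposition~\ref{prop:inal}).
\item The cross-predictability is at most the sum at $\rho=n/N$ (Proposition~\ref{prop:cp}).
\item Jensen's inequality connects the two values of $\rho$.
\end{enumerate}

\begin{proposition}\label{prop:inal}
For every activation $\sigma$ and every $f:\{\pm1\}^n\to\bR$,
\[
\INAL(f,\sigma)\ge\sum_{S\subseteq[n]}\hat f(S)^2\,n^{-|S|}\;\E_b\big[\Sigma^{(|S|)}(b)^2\big].
\]
\end{proposition}

\begin{proposition}\label{prop:cp}
For every Boolean $f$ on $n$ variables and every $N\ge n$,
\[
\CP(\orb(\overline f),\cU^N)\le\sum_{S\subseteq[n]}\hat f(S)^2\,(n/N)^{|S|}.
\]
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:inal}}

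Fix $b$, write $w=z/\sqrt n$ with $z\sim\cN(0,I_n)$, and let $R(z):=\E_x[f(x)\,\sigma(z^Tx/\sqrt n+b)]$. For each $x\in\{\pm1\}^n$, the variable $z^Tx/\sqrt n$ is exactly $\cN(0,1)$. Shifting the Gaussian density by $t\in\bR^n$ therefore gives
\[
\E_z\Big[R(z)\prod_{i=1}^n e^{t_iz_i-t_i^2/2}\Big]
=\E_z[R(z+t)]
=\E_x\big[f(x)\,\Sigma(t^Tx/\sqrt n+b)\big].
\]
Differentiate once in each $t_i$ with $i\in S$, and set $t=0$. On the left this may be done under the expectation, because $R$ is polynomially bounded. On the right, which is a finite sum, each derivative brings out a factor $x_i/\sqrt n$. Hence
\[
\E_z[R(z)M_S(z)]=\hat f(S)\,n^{-|S|/2}\,\Sigma^{(|S|)}(b).
\]
The $z_i$ are independent with mean zero and variance one, so the $M_S(z)$ are orthonormal. By Bessel's inequality,
\[
\E_z[R(z)^2]\ge\sum_{S\subseteq[n]}\hat f(S)^2\,n^{-|S|}\,\Sigma^{(|S|)}(b)^2 .
\]
Averaging over $b$ gives the claim.\qed

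\subsection{Proof of Proposition~\ref{prop:cp}}

Permuting coordinates preserves inner products, so the cross-predictability equals $\E_\pi\langle\overline f,\overline f\circ\pi\rangle^2$ for a uniform $\pi\in S_N$. The function $\overline f\circ\pi$ has norm one and depends only on the coordinates in $J=\pi([n])$. It is thus orthogonal to $M_S$ unless $S\subseteq J$, and Cauchy--Schwarz gives
\[
\langle\overline f,\overline f\circ\pi\rangle^2\le\sum_{S\subseteq[n]\cap J}\hat f(S)^2 .
\]
Take expectations. Since $J$ is a uniform $n$-element subset of $[N]$,
\[
\pr(S\subseteq J)=\prod_{i=0}^{|S|-1}\frac{n-i}{N-i}\le(n/N)^{|S|},
\]
and the claim follows.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:final}

(i) As $u\to0$, the ratio $|\Sigma^{(j)}(u)/u|$ tends to infinity if $\Sigma^{(j)}(0)\ne0$. Otherwise it tends to $|\Sigma^{(j+1)}(0)|$, which is positive by expressivity. So there is $\delta=\delta(\sigma,k)>0$ such that
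\begin{equation}\label{eq:zero}
|\Sigma^{(j)}(u)|\ge\delta|u|\qquad\text{for all }|u|\le\delta\text{ and }0\le j<k .
\end{equation}
Let $n\ge C:=4/\delta^2$. With probability greater than $1/4$ we have $1/\sqrt n\le|b|\le2/\sqrt n\le\delta$. Hence $\E_b[\Sigma^{(j)}(b)^2]\ge1/(Cn)$ for $j<k$, and Proposition~\ref{prop:inal} yields
\begin{equation}\label{eq:low}
\sum_{|S|<k}\hat f(S)^2\,n^{-|S|}\le Cn\cdot\INAL(f,\sigma).
\end{equation}
The weights $\hat f(S)^2$ sum to one, so the terms with $|S|\ge k$ add at most $n^{-k}$. By Proposition~\ref{prop:cp} and the concavity of $u\mapsto u^\alpha$,
\[
\CP(\orb(\overline f),\cU^N)
\le\sum_S\hat f(S)^2\,n^{-\alpha|S|}
\le\Big(\sum_S\hat f(S)^2\,n^{-|S|}\Big)^{\alpha}
\le\big(Cn\cdot\INAL(f,\sigma)+n^{-k}\big)^\alpha .
\]

(ii) Apply (i) with any positive integer $k\ge c$ and with $\alpha=\epsilon/(1+\epsilon)$. As $\alpha<\epsilon$, the condition $N\ge n^{1+\alpha}$ holds for large $n$, and the bound is $O(n^{-\alpha(c-1)})$. If the INAL is negligible, this holds for every $c$.\qed

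\section{Conclusion and Future Work}

The theorem rests on one identity: up to explicit factors, the Fourier coefficients of the target are the multilinear coefficients of its correlation with a neuron, viewed as a function of the weights. Expressivity says that each $\Sigma^{(j)}$ has at most a simple zero at the origin, so a bias of size $n^{-1/2}$ costs at most one factor of $n$. The identity uses that the weights are Gaussian, and it would be interesting to find a substitute for other initializations. We have not tried to optimize the exponent, or to remove the extension of the target.

\appendix

\section{Non-Polynomial Activations}\label{app:nonpoly}

Neither appendix is used in the proof of Theorem~\ref{thm:main}. The first assertion below was conjectured in~\cite{ACHM22}, after their Proposition~1.

\begin{proposition}
Let $\sigma$ be an activation that is not almost everywhere equal to a polynomial. Then $\INAL(M_S,\sigma)$ is noticeable for every fixed $S$. Moreover, if Boolean functions $f_n$ have negligible $\INAL(f_n,\sigma)$, then $\CP(\orb(\overline{f_n}),\cU^N)$ is negligible for $N=n^{1+\epsilon}$ and every $\epsilon>0$.
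\end{proposition}

\begin{proof}
The Hermite polynomials $H_r(y)=\partial_t^r e^{ty-t^2/2}|_{t=0}$ form a complete orthogonal system in $L^2(\cN(0,1))$~\cite[Section~11.2]{OD14}. By~\eqref{eq:smoothing}, $\Sigma^{(r)}(0)=\E[\sigma(Y)H_r(Y)]$, so infinitely many of these numbers are nonzero.

Given $k$, choose $r\ge k$ with $\Sigma^{(r)}(0)\ne0$. Each $\Sigma^{(j)}$ with $j<k$ vanishes at $0$ to order at most $r$, so~\eqref{eq:zero} holds with $|u|^r$ in place of $|u|$ on the right. The argument of Section~\ref{sec:final} then gives~\eqref{eq:low} and~\eqref{eq:main} with $Cn^r$ in place of $Cn$. For $f=M_S$ and $k>|S|$, the former reads $\INAL(M_S,\sigma)\ge n^{-|S|-r}/C$. When the INAL is negligible, the latter bounds the cross-predictability by $O(n^{-\alpha k})$, where $\alpha=\epsilon/(1+\epsilon)$ and $k$ is arbitrary.
\end{proof}

\section{Details and Proof of Corollary~\ref{cor:gd}}\label{app:gd}

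Consider a feed-forward network with $N$ inputs and weights $\theta\in\bR^E$. As in~\cite{ACHM22}, it is \emph{fully connected} if each neuron is joined either to all the inputs or to none. Let $\NN_\theta:\{\pm1\}^N\to\{\pm1\}$ be its thresholded output. Let $G(\theta,x,y)$ be the gradient in $\theta$ of the loss of the unthresholded output on the example $(x,y)$, assumed to exist, with every coordinate clipped to $[-A,A]$. \emph{Noisy GD} on a target $F$~\cite{AS20} starts from $\Theta^0$ with iid coordinates and iterates
\[
\Theta^{t+1}=\Theta^t-\gamma\,\E_x\big[G(\Theta^t,x,F(x))\big]+Z^t,
\]
with independent $Z^t\sim\cN(0,\tau^2I_E)$. It returns $\NN^{(T)}=\NN_{\Theta^T}$. Let $P_F$ denote the law of $(\Theta^0,\dots,\Theta^T)$.

The proof combines the symmetry argument of~\cite{AS20,ACHM22} with the comparison to training on random labels from~\cite{AS20}; see also~\cite{AB22}. Below, $F$ is uniform in $\orb(\overline{f_n})$ and $\CP$ stands for $\CP(\orb(\overline{f_n}),\cU^N)$.

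\paragraph{Symmetry.}
In a fully connected network, permuting the inputs amounts to permuting the weights. This commutes with taking gradients and with clipping, and it preserves the laws of $x$, $\Theta^0$ and $Z^t$. So $\E_{P_F}\langle\NN^{(T)},F\rangle$ has the same value for every $F$ in the orbit, and it suffices to bound its average over $F$.

\paragraph{Correlation with a fixed function.}
For any $h:\{\pm1\}^N\to[-1,1]$ and independent uniform inputs $x,x'$, Cauchy--Schwarz gives
\begin{equation}\label{eq:fixed}
\begin{aligned}
\E_F\langle F,h\rangle^2
&=\E_{x,x'}\big[h(x)h(x')\,\E_F[F(x)F(x')]\big]\\
&\le\Big(\E_{x,x'}\big(\E_F[F(x)F(x')]\big)^2\Big)^{1/2}=\CP^{1/2}.
\end{aligned}
\end{equation}

\paragraph{Random labels.}
For $y\in\{\pm1\}$, write $G(\theta,x,y)=G_0(\theta,x)+y\,G_1(\theta,x)$. The coordinates of $G_1$ lie in $[-A,A]$. Let $Q$ be the law of the trajectory when $G$ is replaced by $G_0$, and note that $Q$ does not depend on $F$. The transitions of $Q$ and $P_F$ are Gaussians with the same covariance. The chain rule for relative entropy, followed by~\eqref{eq:fixed} for each coordinate of $G_1/A$, gives
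\[
\E_F\KL(Q\,\|\,P_F)
=\frac{\gamma^2}{2\tau^2}\sum_{t=0}^{T-1}\E_Q\,\E_F\big\|\E_x[F(x)G_1(\Theta^t,x)]\big\|_2^2
\le\frac{\gamma^2A^2TE}{2\tau^2}\,\CP^{1/2}.
\]
Since $|\langle\NN^{(T)},F\rangle|\le1$, Pinsker's inequality shows that the expectations of this correlation under $P_F$ and under $Q$ differ by at most $\sqrt{2\KL(Q\,\|\,P_F)}$. By Jensen's inequality and~\eqref{eq:fixed},
\begin{align*}
\big|\E_F\E_{P_F}\langle\NN^{(T)},F\rangle\big|
&\le\E_Q\E_F\big|\langle\NN^{(T)},F\rangle\big|+\sqrt{2\,\E_F\KL(Q\,\|\,P_F)}\\
&\le\Big(1+\frac{\gamma A\sqrt{TE}}{\tau}\Big)\CP^{1/4}.
\end{align*}
Theorem~\ref{thm:main}(ii) completes the proof.\qed

\begin{remark}
The prefactor in~\cite[Corollary~1]{ACHM22} is written as $\gamma AT\sqrt E/\tau$. Ours is at most a constant multiple of it whenever that quantity is bounded away from zero. The summand $1$ accounts for the correlation of the untrained network, which need not vanish as $\gamma\to0$.
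\end{remark}

\end{document}
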